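\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\let\proof\relax
\let\endproof\relax
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\mc}{\mathcal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\allowdisplaybreaks
\title{An Elementary Proof of the Optimality Conditions for\\ Multi-Commodity Dynamic Traffic Assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the multi-commodity Dynamic Traffic Assignment (DTA) problem on the Cell Transmission Model (CTM). A theorem of Sipione, Como, and Nilsson asserts that optimality for this problem, optimality for its convex relaxation, and a set of Pontryagin conditions are equivalent. Their proof rests on a general maximum principle for mixed state-control constraints. We give a short proof that uses no result from optimal control theory. It is based on an explicit formula: a flow that violates the demand and supply constraints becomes feasible when all its entries are lowered by one suitable function of time and cut off at zero. A single separation of convex sets then yields bounded multipliers, even when some cells are empty or jammed. Three of the Pontryagin conditions have to be amended from their printed form, and a two-cell example shows that each amendment is necessary.
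\end{abstract}

\section{Introduction}
The Dynamic Traffic Assignment (DTA) problem \cite{MN} asks how traffic should be steered through a network over time so as to minimize a system-wide cost. On the Cell Transmission Model (CTM) \cite{Dag} it is not convex, because of the way congested junctions share their capacity. In \cite{Zil}, the junction rules are replaced by linear demand and supply inequalities. In \cite{CLS}, such a relaxation is shown to be tight on general networks with concave demand and supply. Several commodities are treated in \cite{FNC} for given routing and in \cite{SCN} for controlled routing. The main result of the latter paper, \cite[Theorem 1]{SCN}, also characterizes the optimal solutions through Pontryagin's Maximum Principle (PMP).

However, the proof of that theorem draws on substantial machinery. After establishing existence by Filippov's theorem, it takes necessity from the maximum principle for mixed constraints in \cite{AKP}, and sufficiency from \cite{Man}. Moreover, the regularity hypothesis of \cite{AKP} is checked without the constraint that flows be non-negative. With that constraint included, no flow satisfies all the inequalities strictly while a cell is empty or jammed. For non-regular mixed constraints, the general theory gives multipliers that may be measures or may be degenerate \cite{DO,BC}.

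In this paper, we prove the theorem directly. The main step is Lemma~\ref{lem:repair}, which repairs an infeasible flow by a closed formula and changes it by at most a constant times its violation of the constraints. After that, the only tool beyond calculus is the Hahn--Banach theorem in $L^1$. No constraint qualification, existence theorem, or well-posedness result is used. The PMP conditions printed in \cite{SCN} are not correct as they stand, so we prove them with three amendments, which are listed after Theorem~\ref{thm:main}.

Several ingredients are borrowed. The tightness argument is the one of \cite[Proposition 1]{CLS}, as adapted in \cite{FNC,SCN}, and the sufficiency computation is Mangasarian's \cite{Man}. Both are given in full. Obtaining multipliers from a linear bound on the gain from violating the constraints is a classical idea \cite{Gale,Roc67,Burke}, and error bounds are applied to mixed constraints in \cite{LY}. Exponential estimates like ours appear for differential inclusions \cite{Fil} and, together with sign conditions on the data, in continuous linear programming \cite{Tyn,Lev}. What we add is the explicit repair, and the observation that it suffices for this problem.

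Section~\ref{sec:model} recalls the model. Section~\ref{sec:main} introduces the relaxation and proves the theorem. Section~\ref{sec:example} contains the example that forces the amendments.

\textbf{Notation}
We write $|\cdot|$ for the maximum norm of a vector, $[\,\cdot\,]_+$ for its entrywise positive part, and $\one$ for the all-one vector. The norm of $L^1$ is $\|y\|=\int_0^T|y(t)|\,dt$. Inequalities between vectors are entrywise, and relations between functions of time hold almost everywhere on $[0,T]$.

\section{The Controlled Multi-Commodity\\ CTM Network}\label{sec:model}
In this section, we recall the setting of \cite{SCN}.

\subsection{Cells, Commodities, and Flows}
The cells are the edges of a finite directed multigraph, and some of them are on-ramps or off-ramps. Each commodity $k$ in a finite set $\mc K$ may use a set of cells $\mc E_k$, with off-ramps $\mc S_k$ and pairs of consecutive cells $\mc A_k$. On-ramps have no predecessor, off-ramps have no successor, and every cell of $\mc E_k\setminus\mc S_k$ has a successor in $\mc E_k$.

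The state $x$ in $\mc X=\R_+^n$ lists the traffic volumes $x_i^{(k)}$ for $k$ in $\mc K$ and $i$ in $\mc E_k$. The vector $u=(f,\mu)$ in $\R_+^m$ lists the cell-to-cell flows $f_{ij}^{(k)}$ for $(i,j)$ in $\mc A_k$ and the exit flows $\mu_i^{(k)}$ for $i$ in $\mc S_k$. Variables with other indices are zero. Mass conservation reads
\begin{equation}\label{eq:mass}
\begin{aligned}
\dot x_i^{(k)}&=\lambda_i^{(k)}+\textstyle\sum_j f_{ji}^{(k)}-z_i^{(k)},\qquad x(0)=x^0,\\
z_i^{(k)}&=\mu_i^{(k)}+\textstyle\sum_j f_{ij}^{(k)},
\end{aligned}
\end{equation}
where $x^0$ is in $\mc X$ and the exogenous inflow $\lambda\ge0$ is integrable and vanishes outside the on-ramps. In vector form, $\dot x=\lambda+Bu$ for a constant matrix $B$. By a \emph{flow} we mean a bounded measurable map $u:[0,T]\to\R_+^m$. Its trajectory is
$$x_u(t)=x^0+\int_0^t(\lambda+Bu)\,d\theta\,.$$

The demand of commodity $k$ in cell $i$ is $d_i^{(k)}(x_i^{(k)})$. The supply of a cell $j$ that is not an on-ramp is $[s_j(\xi_j)]_+$, where $\xi_j=\sum_k w_j^{(k)}x_j^{(k)}$ and the weights $w_j^{(k)}$ are positive.

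\begin{assumption}\label{ass:ds}
The functions $d_i^{(k)},s_j:\R_+\to\R$ are concave and continuously differentiable. Each $d_i^{(k)}$ is non-decreasing and vanishes at $0$. Each $s_j$ is non-increasing, and $s_j(\xi_j)\ge0$ at the initial state.
\end{assumption}

In \cite{SCN} the functions $s_j$ take values in $\R_+$, so the last requirement holds for every $x^0$ in $\mc X$. Allowing negative values also covers affine supplies cut off at the jam volume. We extend $d_i^{(k)}$ and $s_j$ to negative arguments by their tangent lines at $0$, which preserves all the properties above.

\subsection{Controlled FIFO Dynamics}
A \emph{control} $(\alpha,R)$ consists of speed limit and ramp metering factors $\alpha_i^{(k)}(t)$ in $[0,1]$ and of turning ratios $R_{ij}^{(k)}(t)\ge0$. The latter vanish outside $\mc A_k$ and satisfy $\sum_jR_{ij}^{(k)}=1$ for $i$ in $\mc E_k\setminus\mc S_k$. Controls are measurable; Remark~\ref{rem:pc} shows that restricting them to be piecewise continuous does not affect the result. The inflow requested of cell $j$ is
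$$Y_j=\sum_{k}\sum_{i}R_{ij}^{(k)}\alpha_i^{(k)}d_i^{(k)}(x_i^{(k)})\,.$$
The First-In-First-Out (FIFO) rule sets
\begin{equation}\label{eq:fifo}
\begin{aligned}
f_{ij}^{(k)}&=\gamma_iR_{ij}^{(k)}\alpha_i^{(k)}d_i^{(k)}(x_i^{(k)}), && (i,j)\in\mc A_k,\\
\mu_i^{(k)}&=\alpha_i^{(k)}d_i^{(k)}(x_i^{(k)}), && i\in\mc S_k,
\end{aligned}
\end{equation}
where $\gamma_i$ is the largest number in $[0,1]$ such that $\gamma_iY_j\le[s_j(\xi_j)]_+$ whenever $R_{ij}^{(k)}>0$ for some $k$. Nothing below changes if $\gamma_i$ is computed separately for each commodity.

\subsection{The Traffic Assignment Problem}
\begin{assumption}\label{ass:cost}
The running cost $\varphi(x,z)$ is convex and continuously differentiable for $x,z\ge0$.
\end{assumption}

Continuity of the gradient is automatic for a differentiable convex function on an open convex set \cite[Corollary 25.5.1]{Roc70}. The monotonicity and normalization of $\varphi$ required in \cite{SCN} will not be needed. As $z$ is linear in $u$, we write $\varphi(x,u)$ from now on.

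\begin{problem}[Multi-commodity DTA]\label{p:dta}
Minimize $\int_0^T\varphi(x,u)\,dt$ over the controls $(\alpha,R)$, subject to \eqref{eq:mass} and \eqref{eq:fifo}.
\end{problem}

As usual, a control is considered together with an absolutely continuous trajectory $x:[0,T]\to\mc X$ that satisfies these constraints, and we say that it \emph{generates} $(x,u)$.

\section{Tight Convexification and\\ Optimality Conditions}\label{sec:main}
The relaxation replaces the FIFO rule by the demand and supply constraints
\begin{equation}\label{eq:ds}
z_i^{(k)}\le d_i^{(k)}(x_i^{(k)}),\qquad \sum_k\sum_i f_{ij}^{(k)}\le s_j(\xi_j),
\end{equation}
the second one for every cell $j$ that is not an on-ramp. We write these $r$ inequalities as $Du\le h(x)$. The entries of the matrix $D$ are $0$ or $1$, and those of $h$ are concave and continuously differentiable on $\R^n$.

\begin{problem}[Relaxation]\label{p:rel}
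Minimize $J(u)=\int_0^T\varphi(x_u,u)\,dt$ over the flows $u$ such that
$$G(u):=Du-h(x_u)\le0\,.$$
\end{problem}

Such flows are called \emph{feasible}. Since $x_u$ is affine in $u$, the map $G$ is entrywise convex, and Problem~\ref{p:rel} is convex. We first note that a negative bound in \eqref{eq:ds} may be replaced by zero.

\begin{lemma}\label{lem:inv}
If a flow $u$ satisfies $Du\le[h(x_u)]_+$, then $x_u\ge0$ and $u$ is feasible.
\end{lemma}
\begin{proof}
A continuous function that starts non-negative, and is non-decreasing on every interval where it is negative, stays non-negative. On an interval where $x_i^{(k)}<0$, the demand is at most $0$, so $z_i^{(k)}=0$ and $x_i^{(k)}$ is non-decreasing. On an interval where $s_j(\xi_j)<0$, nothing enters cell $j$, so $\xi_j$ is non-increasing and $s_j(\xi_j)$ is non-decreasing. Hence $x_u\ge0$ and $h(x_u)\ge0$.
\end{proof}

Following \cite{CLS,SCN}, we associate with a feasible flow the control
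\begin{equation}\label{eq:ctrl}
\alpha_i^{(k)}=\frac{z_i^{(k)}}{d_i^{(k)}(x_i^{(k)})}\,,\qquad R_{ij}^{(k)}=\frac{f_{ij}^{(k)}}{z_i^{(k)}}\,.
\end{equation}
Where the first denominator vanishes we set $\alpha_i^{(k)}=1$. Where the second one does, we take $R_{ij}^{(k)}$ uniform over the successors of $i$ in $\mc E_k$, if there are any.

\begin{proposition}\label{prop:tight}
If a control generates $(x,u)$, then $u$ is feasible and $x=x_u$. Conversely, if $u$ is feasible, then \eqref{eq:ctrl} is a control that generates $(x_u,u)$.
\end{proposition}
\begin{proof}
Rule \eqref{eq:fifo} gives $u\ge0$ and $z_i^{(k)}\le d_i^{(k)}(x_i^{(k)})$, so $u$ is a flow, and $x=x_u$ by \eqref{eq:mass}. The inflow of cell $j$ is obtained from $Y_j$ by multiplying each non-zero term by a factor $\gamma_i\le[s_j(\xi_j)]_+/Y_j$. It is therefore at most $[s_j(\xi_j)]_+$, and Lemma~\ref{lem:inv} applies.

Conversely, let $u$ be feasible. Then $x_u\ge0$ by Lemma~\ref{lem:inv}. By the demand constraints, \eqref{eq:ctrl} is a control with $\alpha_i^{(k)}d_i^{(k)}(x_i^{(k)})=z_i^{(k)}$ and $R_{ij}^{(k)}z_i^{(k)}=f_{ij}^{(k)}$. The supply constraints now read $Y_j\le s_j(\xi_j)$, so every $\gamma_i$ equals $1$ and \eqref{eq:fifo} holds.
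\end{proof}

We turn to the main step. Fix $M>0$ and let $\mc U$ be the set of all flows, feasible or not, with entries in $[0,M]$. Their trajectories stay in a fixed ball, on which $h$ is Lipschitz. So there is $K>0$ such that, for all $u,v$ in $\mc U$ and all $t$,
\begin{equation}\label{eq:lip}
|h(x_u(t))-h(x_v(t))|\le K\int_0^t|u-v|\,d\theta\,.
\end{equation}

\begin{lemma}\label{lem:repair}
Let $u$ in $\mc U$ and $y$ in $L^1([0,T];\R^r)$ satisfy $G(u)\le y$. Then there is a feasible flow $v$ with $\|u-v\|\le e^{KT}\|y\|$.
\end{lemma}
\begin{proof}
Let $\delta$ be the derivative of $t\mapsto\int_0^te^{K(t-\theta)}|y(\theta)|\,d\theta$. Then $\delta\ge0$, $\|\delta\|\le e^{KT}\|y\|$, and
\begin{equation}\label{eq:delta}
\delta(t)=|y(t)|+K\int_0^t\delta\,d\theta\,.
\end{equation}
Set
$$v=[\,u-\delta\one\,]_+\,.$$
Then $v$ is in $\mc U$ and $|u-v|\le\delta$, which gives the estimate. Suppose that $(Dv)_a>0$ for a row $a$ at time $t$. Then some entry of $v$ counted in that row is positive, so it has been lowered by the full amount $\delta$. No entry has been raised. Using $G(u)\le y$ and \eqref{eq:delta}, and then \eqref{eq:lip}, we get
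$$(Dv)_a\le(Du)_a-\delta\le h_a(x_u)-K\int_0^t\delta\,d\theta\le h_a(x_v)\,.$$
Thus $Dv\le[h(x_v)]_+$, and $v$ is feasible by Lemma~\ref{lem:inv}.
\end{proof}

Let $h'$ denote the Jacobian of $h$, and define the Hamiltonian
$$H(x,u,\chi)=-\varphi(x,u)+\chi^\top(\lambda+Bu)\,.$$

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:ds} and~\ref{ass:cost} hold. Let $u^*$ be a feasible flow with trajectory $x^*$, and let $(\alpha^*,R^*)$ be given by \eqref{eq:ctrl}. The following are equivalent:
\begin{enumerate}
\item[(i)] $(\alpha^*,R^*)$, with trajectory $x^*$, is optimal for Problem~\ref{p:dta};
\item[(ii)] $(x^*,u^*)$ is optimal for Problem~\ref{p:rel};
\item[(iii)] there are an absolutely continuous $\chi:[0,T]\to\R^n$ and a function $\eta:[0,T]\to\R_+^r$ such that
\end{enumerate}
\begin{gather}
\eta^\top(Du^*-h(x^*))=0\,,\label{eq:slack}\\
\dot\chi=\nabla_x\varphi(x^*,u^*)-h'(x^*)^\top\eta\,,\qquad\chi(T)=0\,,\label{eq:adj}\\
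\nu:=D^\top\eta-\nabla_uH(x^*,u^*,\chi)\ge0\,,\qquad\nu^\top u^*=0\,,\label{eq:stat}\\
H(x^*,u^*,\chi)=\max_{v\ge0,\;Dv\le h(x^*)}H(x^*,v,\chi)\,.\label{eq:max}
\end{gather}
In that case $\eta$ can be chosen bounded and measurable.
\end{theorem}

This is \cite[Theorem 1]{SCN} with three amendments to (iii).
\begin{enumerate}
\item[(a)] In \eqref{eq:adj}, $\nabla_x\varphi$ has a plus sign in place of the printed minus sign. The worked example of \cite{SCN} also uses the plus sign.
\item[(b)] The printed equality $\nabla_uH=D^\top\eta$ becomes an inequality at the entries where $u^*$ vanishes, because flows are non-negative. An inequality of this form appears for one commodity in \cite[Section 4]{CLS}.
\item[(c)] The printed requirement that $\chi_i^{(k)}(t)\ne0$ for $t<T$ is removed. The conditions are non-trivial without it, since the multiplier of the cost in $H$ equals one.
\end{enumerate}
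Section~\ref{sec:example} shows that the theorem is false if any one of them is undone.

The proof uses two textbook facts. First, if $P$ and $N$ are disjoint non-empty convex sets in a real normed space and $N$ is open, then there are a continuous linear functional $\Lambda$ and a number $\beta$ with $\Lambda<\beta$ on $N$ and $\Lambda\ge\beta$ on $P$ \cite[Theorem 3.4]{Rud}. Second, the dual of $L^1$ is $L^\infty$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:tight}, the two problems minimize the same integral over the same pairs $(x,u)$. So (i) and (ii) are equivalent.

Let $p=\nabla_x\varphi(x^*,u^*)$ and $q=\nabla_u\varphi(x^*,u^*)$, which are bounded. For any flow $u$, put
\begin{align*}
\ell(u)&=\int_0^T\bigl(p^\top(x_u-x^*)+q^\top(u-u^*)\bigr)dt\,,\\
g(u)&=D(u-u^*)-h'(x^*)(x_u-x^*)\,.
\end{align*}
These are the first-order terms of $J$ and $G$ at $u^*$. By convexity, $g(u)\le G(u)-G(u^*)$, and (ii) holds if and only if $\ell(u)\ge0$ for every feasible $u$.

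Suppose that $\chi$ and $\eta$ satisfy \eqref{eq:adj}, and let $\nu=D^\top\eta+q-B^\top\chi$, as in \eqref{eq:stat}. Expanding shows that the integrand of $\ell(u)$ equals
$$\tfrac{d}{dt}\bigl[\chi^\top(x_u-x^*)\bigr]+\nu^\top(u-u^*)-\eta^\top g(u)\,.$$
The bracket vanishes at $0$ and at $T$, so
\begin{equation}\label{eq:id}
\ell(u)=\int_0^T\bigl(\nu^\top(u-u^*)-\eta^\top g(u)\bigr)dt\,.
\end{equation}

\emph{(iii) implies (ii).} Let $u$ be feasible. Then $\nu^\top(u-u^*)=\nu^\top u\ge0$ by \eqref{eq:stat}, and $\eta^\top g(u)\le\eta^\top G(u)\le0$ by \eqref{eq:slack}. So \eqref{eq:id} gives $\ell(u)\ge0$.

\emph{(ii) implies (iii).} Take $M>\sup_t|u^*(t)|$. The affine functional $\ell$ is Lipschitz for $\|\cdot\|$ and non-negative on feasible flows. By Lemma~\ref{lem:repair}, there is therefore $C>0$ such that $\ell(u)\ge-C\|y\|$ whenever $u\in\mc U$ and $G(u)\le y$. In other words, the convex subsets
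\begin{align*}
P&=\{(y,\ell(u)):\ u\in\mc U,\ G(u)\le y\}\,,\\
N&=\{(y,c):\ c<-C\|y\|\}
\end{align*}
of $L^1\times\R$ are disjoint. As $N$ is open, we can separate them. The origin lies in $P$ and in the closure of $N$, so $\beta=0$. Since $(0,-1)\in N$, we may scale the functional so that $\Lambda(y,c)=c+\int_0^T\eta^\top y\,dt$ with $\eta\in L^\infty$. Thus
\begin{equation}\label{eq:sep}
\ell(u)+\int_0^T\eta^\top y\,dt\ge0\quad\text{if }u\in\mc U,\ G(u)\le y\,.
\end{equation}
Taking $u=u^*$ and any $y\ge0$ gives $\eta\ge0$. Taking $u=u^*$ and $y=G(u^*)\le0$ then gives \eqref{eq:slack}. Define $\chi$ by integrating \eqref{eq:adj} from $T$.

For $u$ in $\mc U$ and $0<\eps<1$, apply \eqref{eq:sep} to $u_\eps=u^*+\eps(u-u^*)$ and $y=G(u_\eps)$. Here $\ell(u_\eps)=\eps\ell(u)$, and $G(u_\eps)=G(u^*)+\eps g(u)+o(\eps)$ uniformly in $t$. Use \eqref{eq:slack}, divide by $\eps$, and let $\eps\to0$. With \eqref{eq:id}, this yields
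$$0\le\ell(u)+\int_0^T\eta^\top g(u)\,dt=\int_0^T\nu^\top(u-u^*)\,dt\,.$$
Choose each entry $u_b$ equal to $M$ where $\nu_b<0$ and to $0$ elsewhere. Every term $\nu_b(u_b-u_b^*)$ is then non-positive, hence zero. As $u_b^*<M$, this proves \eqref{eq:stat}.

Finally, let $v\ge0$ be a vector with $Dv\le h(x^*)$. Concavity of $H$ in the flow, \eqref{eq:stat}, and \eqref{eq:slack} give
\begin{multline*}
H(x^*,v,\chi)-H(x^*,u^*,\chi)\le(D^\top\eta-\nu)^\top(v-u^*)\\
=\eta^\top(Dv-h(x^*))-\nu^\top v\le0\,,
\end{multline*}
which is \eqref{eq:max}.
\end{proof}

The next two remarks complete the comparison with \cite{SCN}. Neither is used above.

\begin{remark}[Existence]
The zero flow is feasible by Lemma~\ref{lem:inv}. The total volume never exceeds $\one^\top(x^0+\int_0^T\lambda\,dt)$, so the feasible flows are uniformly bounded. They form a closed convex subset of $L^2$ on which $J$ is convex and continuous. By weak compactness $J$ has a minimizer, and \eqref{eq:ctrl} turns it into an optimal measurable control.
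\end{remark}

\begin{remark}[Piecewise continuous controls]\label{rem:pc}
Controls are piecewise continuous in \cite{SCN}. This restriction does not change the optimal value, so Theorem~\ref{thm:main} also holds in that class whenever $(\alpha^*,R^*)$ belongs to it.

To see this, let $u$ be feasible, take $M>\sup_t|u(t)|$, and let $\eps>0$. By density and \eqref{eq:lip}, there is a step function $\bar u$ in $\mc U$ such that $u-\bar u$ and $y=[G(\bar u)]_+$ have norm at most $\eps$. Solve \eqref{eq:delta} with $|y|+\eps$ in place of $|y|$. The solution is piecewise continuous, so some step function $\delta\ge0$ is uniformly within $\eps/(1+KT)$ of it. Then \eqref{eq:delta} holds for $\delta$ with ``$\ge$'', which is all that the feasibility argument of Lemma~\ref{lem:repair} needs. Hence $v=[\bar u-\delta\one]_+$ is a feasible step function with $\|u-v\|=O(\eps)$, and so $J(v)=J(u)+O(\eps)$. Its control \eqref{eq:ctrl} is piecewise continuous: on a step with $z_i^{(k)}>0$ both denominators are at least $z_i^{(k)}$, and on the other steps we may take $\alpha_i^{(k)}=0$.
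\end{remark}

\section{An Analytical Example}\label{sec:example}
We now show that amendments (a)--(c) are needed. Consider one commodity and an on-ramp $1$ followed by an off-ramp $2$. Let $d_i(x_i)=x_i$, $s_2\equiv2$, $\lambda=0$, $x^0=(1,1)$, and $\varphi=x_2$. These data meet all the assumptions of \cite{SCN}. The relaxed dynamics are
$$\dot x_1=-f,\qquad\dot x_2=f-\mu,$$
with $0\le f\le\min\{x_1,2\}$ and $0\le\mu\le x_2$. Every feasible flow has $\dot x_2\ge-x_2$, hence $x_2\ge e^{-t}$. So an optimal solution is
$$f^*=0,\qquad x_1^*=1,\qquad\mu^*=x_2^*=e^{-t}.$$
The only active row of $Du\le h(x)$ is $\mu\le x_2$. Call its multiplier $\eta$; the others vanish by \eqref{eq:slack}. Let $\sigma=\pm1$ be the sign in front of $\nabla_x\varphi$ in the adjoint equation. Then
$$H=-x_2+(\chi_2-\chi_1)f-\chi_2\mu,\quad\dot\chi_1=0,\quad\dot\chi_2=\sigma-\eta.$$
Since $\chi(T)=0$, we have $\chi_1\equiv0$, which forces (c). Since $\mu^*>0$, either form of the stationarity condition gives $\eta=-\chi_2$, and so
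$$\eta=-\chi_2=\sigma\,(1-e^{t-T})\,.$$
This is non-negative only for $\sigma=1$, which forces (a). Lastly, $\partial H/\partial f=\chi_2\ne0$ for $t<T$, while the corresponding entry of $D^\top\eta$ is zero. This forces (b).

\section{Conclusions}
We proved that optimality for the multi-commodity DTA problem, optimality for its relaxation, and the amended PMP conditions are equivalent. An explicit repair of infeasible flows and one separation argument take the place of the maximum principle for mixed constraints. The repair works because closing a cell's exit cannot lower its demand, and closing its entrance cannot lower its supply. Hard limits on on-ramp queues lack this property, and it would be useful to find an equally direct treatment of them.

\end{document}
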